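# The null controllability and exponential stabilization of the heat equation in an expanding interval with bounded controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation on $(0,l(t))$, where $l$ is a nondecreasing $C^2$ function, with a Dirichlet control $U$ at the moving end. We prove that every initial state can be driven to zero by a control with $|U|\le 1$ if and only if $\int_0^\infty dt/l(t)=\infty$. The same condition decides whether such controls can give an exponential decay rate independent of the initial state. For large $T$, the least amplitude of a null control on $(0,T)$ is at most of order $(\int_0^T dt/l)^{-2}$. This order is exact for nonzero nonnegative initial states when $l(t)\ge c_0t^\beta$ with $\beta>\frac12$. The proof also gives a sharp Liouville theorem for ancient solutions on the line.

## 1 Introduction and Main results

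On a fixed interval, the heat equation can be driven to zero from the boundary in any time [3]. The cost of doing so quickly is now well understood; see [2] and the recent account in [4]. An actuator has a limited range, however, so one also wants to know whether a small control suffices when enough time is available.

For autonomous dissipative systems it does. If a contraction semigroup is null controllable by $L^\infty$ controls, one divides the initial state into many equal parts and removes them one after another. We refer to [14] for results of this type, and to [15] for the related theory of null controllability with vanishing energy.

In non-cylindrical domains, null controllability on a given finite time interval is studied in [9] and [11]. Backstepping controllers are designed in [6] and [18]. In [8], Li, Tang and Gao consider the interval $(0,(1+kt)^\alpha)$. They find that the free system is not exponentially stable, and they obtain rapid exponential stabilization by boundary feedback for $0<\alpha\le1$, with no constraint on the size of the control.

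This suggests the following question. *In an expanding interval, can one still exchange a long control time for a small control amplitude?* We have not found it in the literature. The answer is not obvious, because the state decays while we wait but the actuator also moves away from it.

Throughout the paper we assume
$$l\in C^2([0,\infty)),\qquad l(0)=1,\qquad l'\ge0 .$$
Let $\Omega_t=(0,l(t))$ and $Q=\{(x,t):x\in\Omega_t,\ t>0\}$, and consider
$$
\begin{cases}
u_t-u_{xx}=0&\text{in }Q,\\
u(0,t)=0,\quad u(l(t),t)=U(t)&\text{in }(0,\infty),\\
u(x,0)=u_0(x)&\text{in }(0,1),
\end{cases}\tag{1.1}
$$
with real $u_0\in L^2(0,1)$ and $U\in L^\infty(0,\infty)$. After the substitution $x=l(t)y$, standard parabolic theory applies on bounded time intervals. The solution is unique, continuous in time with values in $L^2$, and smooth for $0\le x<l(t)$, $t>0$. The comparison principle holds.

We write $u=\bar u+v$, where $\bar u$ is the solution with $U=0$. Then $|v|\le\|U\|_\infty$. Let $f_t$ be $\bar u(\cdot,t)$, extended by zero to $(0,\infty)$ and then to an odd function on $\mathbb R$. Put
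$$
G_t(x)=\frac{e^{-x^2/(4t)}}{\sqrt{4\pi t}},\qquad \Lambda(T)=\int_0^T\frac{dt}{l(t)},\qquad m=\int_0^1x|u_0(x)|\,dx .
$$
The letter $C$ denotes absolute constants. In particular, they do not depend on $l$.

**Lemma 1.1.** *For $t>s\ge0$ and $x\ge0$,*
$$
|f_t(x)|+|G_{t-s}*f_s(x)|\le\frac{Cm}{t+(x-1)_+^2}\,e^{-(x-1)_+^2/(8t)},\tag{1.2}
$$
$$
\int_0^\infty x|f_t|\,dx\le m,\qquad \|f_t\|_\infty\le \frac{Cm}{\Lambda(t)^{2}}.\tag{1.3}
$$
*Moreover, the limit $M(u_0)=\lim_{t\to\infty}\int_0^\infty xf_t\,dx$ exists.*

This lemma is proved in the Appendix. We study the following two properties.

**Definition 1.1.** System (1.1) is *null controllable with bounded controls* if for every $u_0$ there are $T>0$ and $U$ with $|U|\le1$ such that $u(\cdot,T)=0$. It is *exponentially stabilizable with bounded controls* if there is $\lambda>0$, independent of $u_0$, such that for every $u_0$ some $U$ with $|U|\le1$ gives $\|u(t)\|_{L^2(\Omega_t)}=O(e^{-\lambda t})$.

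By linearity, the bound $1$ can be replaced by any $\varepsilon>0$.

**Theorem 1.1.** *The following are equivalent.*

1. $\int_0^\infty dt/l(t)=\infty$.
2. *System (1.1) is null controllable with bounded controls.*
3. *System (1.1) is exponentially stabilizable with bounded controls.*

The same integral governs the cost
$$N(T,u_0)=\inf\{\|U\|_{L^\infty(0,T)}:u(\cdot,T)=0\}.$$

**Theorem 1.2.** (a) *For all $T>0$ and $u_0\in L^2(0,1)$,*
$$
N(T,u_0)\le \frac{Cm}{\Lambda(T)^{2}}\,e^{C/\Lambda(T)},\tag{1.4}
$$
*and there is a continuous null control satisfying this bound.*

(b) *Assume that*
$$
l(t)\ge c_0t^\beta\quad\text{for some }c_0>0,\ \beta>\tfrac12.\tag{1.5}
$$
*If $M(u_0)\ne0$, there is $c=c(l,u_0)>0$ such that $N(T,u_0)\ge c\,\Lambda(T)^{-2}$ for all $T\ge1$. Under (1.5), every nonzero $u_0\ge0$ has $M(u_0)>0$.*

When the integral converges, a bound on the amplitude limits the decay rate. Let $\lambda^*(\varepsilon,u_0)$ be the supremum of those $\lambda\ge0$ for which some control with $|U|\le\varepsilon$ gives $\|u(t)\|_{L^2(\Omega_t)}=O(e^{-\lambda t})$.

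**Theorem 1.3.** *Assume $\Lambda(\infty)<\infty$ and $M(u_0)\neq0$. There is $\varepsilon_0=\varepsilon_0(l,u_0)>0$ such that*
$$
\frac{\varepsilon}{Cm}\le\lambda^*(\varepsilon,u_0)\le\frac{C\varepsilon}{|M(u_0)|}\qquad\text{for }0<\varepsilon\le\varepsilon_0 .
$$

The proofs use the adjoint equation on the whole line,
$$
\Phi_t+\Phi_{xx}=0.\tag{1.6}
$$
After time reversal, its solutions for $t\ge0$ are ancient solutions of the heat equation. The Liouville theorems in [5] and [13] assume a growth or sign condition. The next one assumes nothing in the region $|x|<l(t)$.

**Theorem 1.4.** *If $\Lambda(\infty)=\infty$, every classical solution of (1.6) on $\mathbb R\times[0,\infty)$ that is bounded on $\{|x|\ge l(t)\}$ is constant. If $\Lambda(\infty)<\infty$, there is a nonconstant one.*

**Remark 1.1.** For $l(t)=(1+kt)^\alpha$ with $k,\alpha>0$, the properties in Definition 1.1 hold exactly when $\alpha\le1$. Fix a nonzero $u_0\ge0$, and let $T_\varepsilon$ be the infimum of the times at which zero can be reached with $|U|\le\varepsilon$. Theorem 1.2 gives the following orders.

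| | $N(T,u_0)$ as $T\to\infty$ | $T_\varepsilon$ for small $\varepsilon$ |
|---|---|---|
| $\frac12<\alpha<1$ | $\asymp T^{-2(1-\alpha)}$ | $T_\varepsilon\asymp\varepsilon^{-1/(2-2\alpha)}$ |
| $\alpha=1$ | $\asymp(\ln T)^{-2}$ | $\ln T_\varepsilon\asymp\varepsilon^{-1/2}$ |
| $\alpha>1$ | $\asymp1$ | $T_\varepsilon=\infty$ |

For $\alpha>1$ the system is contractive, asymptotically stable and null controllable in every positive time. Nevertheless, small controls cannot drive $u_0$ to zero.

**Remark 1.2.** Our lower bounds on the amplitude apply to all controls, including those generated by nonlinear or saturated feedback. The controls we construct are open-loop. Some growth condition is needed in Theorem 1.2(b), since the cost decays exponentially when $l\equiv1$. We do not claim that (1.4) is sharp for $\alpha\le\frac12$.

Section 2 contains an observability estimate and the proof of (1.4). Section 3 constructs the obstruction to small controls and completes the proofs. Section 4 is the Appendix.

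## 2 The null controllability of (1.1)

We write $z=x+iy$. The integral of $1/l$ enters through the following lemma. It is in the tradition of the logarithmic integral theorems of Carleman, Levinson and Beurling [7], but its proof needs only the maximum principle.

**Lemma 2.1.** *Let $R:[0,S]\to(0,\infty)$ be continuous and nondecreasing. Let $h\ge0$ be continuous and subharmonic on $\mathbb C$, with $h=0$ on $\mathbb R$. Suppose that*
$$h(z)\le y^2/t\qquad\text{whenever }0<t\le S\text{ and }|z|\ge R(t).$$
*Then*
$$h(z)\le C|y|\Big(\int_0^S\frac{dt}{R(t)}\Big)^{-1}\qquad\text{for }|z|\le R(0).$$

**Proof of Lemma 2.1.** It suffices to treat the upper half-plane. For $j\ge0$ set
$$
r_j=4^jR(0),\qquad \tau_j=\max\{t\in[0,S]:R(t)\le r_j\},\qquad B_j=\sup_{|z|\le r_j,\ y>0}\frac{h(z)}y .
$$
If $\tau_j>0$, then $h\le r_jy/\tau_j$ on the boundary of the half-disc of radius $r_j$, so $B_j\le r_j/\tau_j$. The sequence $B_j$ is nondecreasing and $\tau_j=S$ for large $j$. Hence all $B_j$ are finite. We may assume $B_0>0$.

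Put $\kappa=\pi/\ln4$ and $\gamma=1/(4\cosh(\kappa\pi/2))$. We claim that
$$
\frac1{B_j}\ge\frac1{B_{j+1}}+\frac{\gamma\tau_j}{8r_j}.\tag{2.1}
$$
This is clear if $\tau_j=0$. Otherwise write $r=r_j$, $\tau=\tau_j$, $B=B_{j+1}$ and $\delta=B\tau/(8r)$. Since $B\tau\le B\tau_{j+1}\le4r$, we have $0<\delta\le\frac12$.

The function $D=By-h$ is nonnegative and superharmonic in the half-disc of radius $4r$. Let $z=\rho e^{i\theta}$ with $r\le\rho\le4r$ and $0\le\sin\theta\le\delta$. Then $y\le B\tau/2$, so $h\le y^2/\tau\le By/2$. At these points,
$$
D\ge By/2.\tag{2.2}
$$
In the annular sector $\{r<\rho<4r,\ \sin\theta>\delta\}$, consider the harmonic function
$$
H=\frac{Br\delta}2\,\sin\Big(\kappa\ln\frac\rho r\Big)\,\frac{\cosh(\kappa(\theta-\pi/2))}{\cosh(\kappa\pi/2)} .
$$
It vanishes on the two arcs. On the straight sides, $H\le Br\delta/2\le D$ by (2.2). Thus $D\ge H$ in the sector, and on its middle arc $\rho=2r$ we get
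$$D\ge2\gamma Br\delta\ge\gamma\delta By.$$
By (2.2), $D\ge\gamma\delta By$ also holds on the rest of the semicircle $\rho=2r$. The maximum principle extends this inequality to the half-disc of radius $2r$. Therefore $B_j\le(1-\gamma\delta)B$, which implies (2.1).

Summing (2.1) gives
$$
\frac1{B_0}\ge\frac\gamma8\sum_{j\ge0}\frac{\tau_j}{r_j}
=\frac\gamma8\int_0^S\sum_{j:\,r_j\ge R(t)}\frac1{r_j}\,dt
\ge\frac\gamma{32}\int_0^S\frac{dt}{R(t)} .\qquad\Box
$$

**Lemma 2.2.** *Let $\ell:[0,S]\to(0,\infty)$ be continuous and nondecreasing. Put $L=\ell(0)$ and $I=\int_0^Sdt/\ell(t)$. Let $\Phi$ be a bounded classical solution of (1.6) on $\mathbb R\times[0,S]$ with $|\Phi(x,t)|\le1$ for $|x|\ge\ell(t)$. Then $F=\Phi(\cdot,0)$ is entire and*
$$|F(z)|\le4e^{CL/I}\qquad\text{for }|z|\le L.$$

**Proof of Lemma 2.2.** The even and odd parts of $\Phi$ satisfy the same hypotheses. We may thus assume that $\Phi$ is even or odd in $x$, and prove the bound with $2$ in place of $4$. For $t<t'$ we have
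$$
\Phi(\cdot,t)=G_{t'-t}*\Phi(\cdot,t'),\qquad |G_t(x+iy)|=e^{y^2/(4t)}G_t(x).\tag{2.3}
$$
In particular, $\Phi(\cdot,t)$ is entire for $t<S$.

(1) We first prove a rough bound by the familiar combination of analyticity and iteration in time (compare [12], [17]). Let $n(t)=\ln^+\sup_x|\Phi(x,t)|$. Fix $t\in(0,S]$ and put $A=\ell(t)$.

Consider the disc $|z|<2A$, slit along the real segments $A\le|x|\le2A$. The harmonic measure of the circle is less than $1$ on $(-A,A)$ and tends to $0$ at $\pm A$. By scaling, it is at most $q^2$ on $(-A,A)$, with an absolute $q\in(0,1)$.

Let $s<s'\le t$. By (2.3), the subharmonic function $\ln|\Phi(z,s)|$ is at most $n(s')+A^2/(s'-s)$ in the disc. It is at most $0$ on the slits. Comparison with harmonic measure (the two-constants theorem [16]) gives
$$
n(s)\le q^2\Big(n(s')+\frac{A^2}{s'-s}\Big).
$$
We iterate along $s_j=t-q^jt/2$, $j\ge0$. Since $n$ is bounded,
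$$
n(t/2)\le\sum_{j\ge0}\frac{2q^{2j+2}A^2}{(1-q)q^jt}\le\frac{a^2\ell(t)^2}{2t},\qquad a=\frac2{1-q}.\tag{2.4}
$$

(2) Split the integral $F=G_{t/2}*\Phi(\cdot,t/2)$ at $\pm\ell(t)$. The Gaussian tail bound yields
$$
|F(z)|\le e^{y^2/(2t)}\Big[1+\exp\Big(n(t/2)-\frac{(|x|-\ell(t))_+^2}{2t}\Big)\Big].
$$
By (2.4), the bracket is at most $2$ if $|x|\ge(a+1)\ell(t)$, and at most $2e^{y^2/(2t)}$ if $|y|\ge a\ell(t)$. Hence
$$
|F(z)|\le2e^{y^2/t}\qquad\text{for }|z|\ge2(a+1)\ell(t),\quad 0<t\le S.\tag{2.5}
$$

(3) Since $F^2$ is even, it is an entire function of $z^2$. Therefore
$$h(w)=\ln^+\frac{|F(z)|}2,\qquad z^2=w^2+L^2,$$
is a well-defined, continuous and subharmonic function of $w\in\mathbb C$. If $w$ is real, then $z$ is real with $|z|\ge L$, so $h(w)=0$. Moreover $|z|\ge|w|-L$, and
$$
2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}(z^2)\le|w^2|-\operatorname{Re}(w^2)=2(\operatorname{Im}w)^2 .
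$$
By (2.5), Lemma 2.1 applies with $R=(2a+3)\ell$. If $|z|\le L$, then $|w|\le\sqrt2L\le R(0)$, and so $h(w)\le CL/I$. $\Box$

We now use duality to produce a heat source lying outside $Q$. The control will be the trace of the resulting solution.

**Lemma 2.3.** *Let $0<s<T$, $L=l(s)$ and $I=\Lambda(T)-\Lambda(s)$. There is a continuous control, vanishing on $[0,s]$, such that $u(\cdot,T)=0$ and*
$$
|U(t)|\le|G_{t-s}*f_s(l(t))|+K\quad(s<t\le T),\qquad K=\frac{Ce^{CL/I}}{L^2}\int_0^Lx|f_s|\,dx.\tag{2.6}
$$

**Proof of Lemma 2.3.** Put $S=T-s$, $\ell(t)=l(s+t)$ and
$$E=\{(x,t):0\le t\le S,\ |x|\ge2\ell(t)\}.$$
Let $X$ be the normed space of real continuous functions $\Psi$ on $E$ with
$$
\|\Psi\|_X=\sup_{0\le t\le S}\int_{|x|\ge2\ell(t)}|\Psi(x,t)|\,dx<\infty .
$$
Set $G_t=0$ for $t\le0$, and let $\Gamma_{x,t}(x',t')=G_{t-t'}(x-x')$. Let $Y$ be the linear span of the functions $\Gamma_{x,t}$ with $t>S$. Its elements are bounded solutions of (1.6) on $\mathbb R\times[0,S]$.

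Take $\Phi\in Y$ and $F=\Phi(\cdot,0)$. For measurable $g$ with $|g|\le1$, the function
$$\int_{-L}^L\Phi(x+x',t)g(x')\,dx'$$
solves (1.6) and is bounded by $\|\Phi\|_X$ for $|x|\ge3\ell(t)$. Apply Lemma 2.2 with $3\ell$, use Cauchy's estimate at the origin, and take the supremum over $g$. We obtain
$$
\int_{-L}^L|F^{(j)}|\,dx\le CL^{-j}e^{CL/I}\|\Phi\|_X,\qquad j=1,2.
$$
Consequently
$$
\sup_{[-L,L]}|F'|\le\frac1{2L}\int_{-L}^L|F'|\,dx+\int_{-L}^L|F''|\,dx\le CL^{-2}e^{CL/I}\|\Phi\|_X .
$$
Since $f_s$ is odd and supported in $[-L,L]$, this gives $|\int f_sF\,dx|\le K\|\Phi\|_X$. By the Hahn–Banach theorem there is $\mathcal L\in X^*$ with $\|\mathcal L\|\le K$ and
$$\mathcal L(\Phi|_E)=\int f_s(x)\Phi(x,0)\,dx\qquad\text{for all }\Phi\in Y.$$

If $(x,t)\notin E$, then $\Gamma_{x,t}|_E\in X$ and its norm is at most $1$. Outside a neighbourhood of the origin, and for bounded times, each derivative of the heat kernel is bounded by a multiple of $e^{-|x|}$. Hence $(x,t)\mapsto\Gamma_{x,t}|_E$ is a smooth map from $\mathbb R^2\setminus E$ to $X$.

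It follows that $V(x,t)=\mathcal L(\Gamma_{x,t}|_E)$ is a smooth solution of the heat equation in $\mathbb R^2\setminus E$, with
$$
|V|\le K,\qquad V=0\ \text{ for }t\le0,\qquad V=G_t*f_s\ \text{ for }t\ge S .
$$
At $t=S$ the last identity follows by continuity. Replacing $V$ by its odd part in $x$ preserves all these properties.

Define $u=\bar u$ up to time $s$, and
$$u(x,s+t)=G_t*f_s(x)-V(x,t),\qquad 0\le x\le\ell(t),\quad 0<t\le S.$$
This solves (1.1) and vanishes at time $T$. Its trace at the moving end satisfies (2.6). The trace is continuous at time $s$ because $f_s$ is continuous and $f_s(L)=0$. $\Box$

**Proof of Theorem 1.2(a).** Write $\Lambda=\Lambda(T)$. Let $s$ be the first time at which
$$l(s)=\max\{2,\Lambda\}\qquad\text{or}\qquad\Lambda(s)=\Lambda/2 .$$
Then $0<s<T$, and in Lemma 2.3 we have $L/I\le2+4/\Lambda$. It remains to bound
$$
\sup_{t>s}|G_{t-s}*f_s(l(t))|\qquad\text{and}\qquad L^{-2}\int_0^Lx|f_s|\,dx
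$$
by $Cm\Lambda^{-2}$. If $L=\max\{2,\Lambda\}$, both are at most $CmL^{-2}\le Cm\Lambda^{-2}$ by (1.2) and (1.3). If $\Lambda(s)=\Lambda/2$, both are at most $\|f_s\|_\infty\le Cm\Lambda^{-2}$ by (1.3). $\Box$

## 3 Exponential stabilization with bounded controls

We test (1.1) against an adjoint solution that resembles $x$ at early times and remains small near the moving boundary.

**Step 1. The adjoint solution**

The construction adapts Ingham's product [10].

**Lemma 3.1.** *Let $0<T\le\infty$ and $0<b\le1/(4e\Lambda(T))$. There is a smooth real solution $\Phi\not\equiv0$ of (1.6) on $\mathbb R\times[0,\infty)$, odd in $x$, such that*
$$
\frac{|\Phi(x,t)|}x+|\Phi_x(x,t)|\le\frac C{(1+bx)^3}\qquad\text{for }x\ge\frac{l(t)}2,\quad t\le T,\tag{3.1}
$$
$$
\|\Phi(\cdot,t)\|_{L^2(\mathbb R)}\le Cb^{-3/2}e^{b^2t}.\tag{3.2}
$$
*As $b\to0$, $\Phi(x,t)\to x$ on compact sets, uniformly in the admissible $T$.*

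**Proof of Lemma 3.1.** For integers $1\le j\le b^2T$ set $a_j=2e/l(j/b^2)$. Since $l$ is nondecreasing,
$$\sum_ja_j\le2eb^2\Lambda(T)\le b/2.$$
With $\operatorname{sinc}w=(\sin w)/w$, define
$$
P(z)=\operatorname{sinc}^4(bz/8)\prod_j\operatorname{sinc}(a_jz),\qquad F(z)=zP(z).
$$
Each factor is the Fourier transform of a uniform distribution. Thus $P(z)=\int e^{i\xi z}d\nu(\xi)$ for a symmetric probability measure $\nu$ on $[-b,b]$. Set
$$
\Phi(x,t)=\int_{\mathbb R}F(x+iy)G_t(y)\,dy=\int(x\cos\xi x+2\xi t\sin\xi x)\,e^{\xi^2t}\,d\nu(\xi).
$$
The second expression is valid for all $t\ge0$. It shows that $\Phi$ is a smooth, real, odd solution of (1.6) with $\Phi_x(0,0)=1$. It also gives the convergence as $b\to0$.

We have $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min\{1,|\operatorname{Re}w|^{-1}\}$, and $|\operatorname{sinc}'w|$ is at most twice this bound. Write $z\operatorname{sinc}(bz/8)=(8/b)\sin(bz/8)$ and use the product rule. This gives
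$$
b|F(z)|+|F'(z)|\le\frac{Ce^{b|y|}W(x)}{(1+b|x|)^{3}},\qquad W(x)=\prod_j\min\Big\{1,\frac1{a_j|x|}\Big\}.
$$
Since $\int e^{b|y|}G_t(y)\,dy\le2e^{b^2t}$,
$$
b|\Phi(x,t)|+|\Phi_x(x,t)|\le\frac{Ce^{b^2t}W(x)}{(1+b|x|)^3}.\tag{3.3}
$$
As $W\le1$, (3.2) follows.

Now let $x\ge l(t)/2$ and $t\le T$. Then $a_jx\ge e$ for every $j\le b^2t$, so $e^{b^2t}W(x)\le e$. This proves (3.1) when $bx\ge1$. When $bx\le1$, the inequality $t\le l(t)\Lambda(t)\le2x\Lambda(T)$ gives $b^2t\le1$. Then $|\Phi_x(\cdot,t)|\le C$ on $\mathbb R$ by (3.3), and (3.1) follows from $\Phi(0,t)=0$. $\Box$

**Step 2. A localized duality identity**

Fix a smooth $\eta$ with $0\le\eta\le1$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$. Let $\chi(x,t)=\eta(x/l(t))$. Suppose that $\Phi$ is an odd solution of (1.6), and that $w$ solves the heat equation in $Q$ with $w(0,t)=0$. Put
$$J_w(t)=\int_0^{l(t)}w\Phi\chi\,dx .$$
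Integration by parts produces no boundary terms, and
$$
J_w'=\int_{l/2}^{l}w\,\big[(\chi_t+\chi_{xx})\Phi+2\chi_x\Phi_x\big]\,dx .
$$
We have $|\chi_t|\le Cl'/l$, $|\chi_x|\le C/l$ and $|\chi_{xx}|\le C/l^2$. Therefore
$$
|J_w'|\le C(1+ll')\,\sup_{l/2\le x<l}|w|\ \sup_{l/2\le x<l}\Big(\frac{|\Phi|}x+|\Phi_x|\Big).\tag{3.4}
$$

**Step 3. The moment of the free solution**

Assume (1.5). If $l(t)\ge4$ and $x\ge l(t)/2$, then $x-1\ge l(t)/4$, and (1.2) gives
$$
|\bar u(x,t)|\le Cm\,\omega(t),\qquad\omega(t)=l(t)^{-2}e^{-l(t)^2/(128t)}.\tag{3.5}
$$
By (1.5), $l^{-2}$ is integrable and $l^2/t\ge c_0^{1/\beta}l^{2-1/\beta}$, where $2-1/\beta>0$. Hence, as $s\to\infty$,
$$
\sigma(s):=\int_s^\infty(1+ll')\,\omega\,dt\to0,\qquad\int_0^{l(s)}x\,\bar u(x,s)\chi(x,s)\,dx\to M(u_0).\tag{3.6}
$$

We next show that $M(u_0)>0$ for nonzero $u_0\ge0$. Take $s$ with $l(s)\ge4$. By the strong maximum principle, $\tilde m=\int_0^1x\bar u(x,s)\,dx>0$. Let $\tilde u$ be the uncontrolled solution starting at time $s$ from $\bar u(\cdot,s)\mathbf 1_{(0,1)}$. Then $0\le\tilde u\le\bar u$.

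The proof of (1.2) uses only that the initial state is supported in $[0,1]$. It applies to $\tilde u$ with $t-s$ in place of $t$, so $\tilde u$ satisfies (3.5) with $\tilde m$ in place of $m$. Using (3.4) with $\Phi=x$, we get
$$
\int_0^{l(t)}x\bar u\,dx\ge J_{\tilde u}(t)\ge\tilde m\,(1-C\sigma(s)),\qquad t\ge s.
$$
Choosing $s$ so that $C\sigma(s)\le\frac12$ proves $M(u_0)>0$.

**Step 4. The lower bound for the control**

**Lemma 3.2.** *Assume (1.5) and $M=M(u_0)\ne0$. There are $s\ge1$ and $b_0>0$, depending only on $l$ and $u_0$, with the following property. Let $s\le T\le\infty$ and $0<b\le\min\{b_0,1/(4e\Lambda(T))\}$, and take $\Phi$ from Lemma 3.1. Then for every control and every finite $t\in[s,T]$,*
$$
|J_u(t)|\ge\frac{|M|}2-\frac C{b^2}\|U\|_{L^\infty(0,T)}.\tag{3.7}
$$

**Proof of Lemma 3.2.** If $l(s)\ge4$, then (3.1), (3.4) and (3.5) give $|J_{\bar u}(t)-J_{\bar u}(s)|\le Cm\sigma(s)$. By (3.6), we can fix such an $s\ge1$ with
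$$
Cm\sigma(s)+\Big|\int_0^{l(s)}x\,\bar u(x,s)\chi(x,s)\,dx-M\Big|\le\frac{|M|}4 .
$$
Since $\Phi(x,s)\to x$ as $b\to0$, there is $b_0$ such that $J_{\bar u}(s)$ differs from the last integral by at most $|M|/4$ when $b\le b_0$. Thus $|J_{\bar u}(t)|\ge|M|/2$.

For the controlled part, $J_v(0)=0$ and $|v|\le\|U\|_\infty$. By (3.1) and (3.4),
$$
|J_v(t)|\le C\|U\|_\infty\int_0^T\frac{1+ll'}{(1+bl)^3}\,dt
\le C\|U\|_\infty\Big(\frac{\Lambda(T)}b+\frac1{b^2}\int_0^\infty\frac{r\,dr}{(1+r)^3}\Big)\le\frac C{b^2}\|U\|_\infty .
$$
Since $J_u=J_{\bar u}+J_v$, (3.7) follows. $\Box$

**Proof of Theorem 1.2(b).** Let $T\ge s$ and $u(\cdot,T)=0$. Apply (3.7) with $t=T$ and $b=\min\{b_0,1/(4e\Lambda(T))\}$. Since $\Lambda(T)\ge\Lambda(1)$,
$$
N(T,u_0)\ge\frac{|M|b^2}C\ge\frac{|M|}{C\Lambda(T)^2}\min\Big\{b_0\Lambda(1),\frac1{4e}\Big\}^2 .
$$
For $1\le T\le s$, use $N(T,u_0)\ge N(s,u_0)>0$. The positivity of $M$ was proved in Step 3. $\Box$

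**Step 5. The best decay rate and the integral test**

**Proof of Theorem 1.3.** Since $t/l(t)\le\Lambda(\infty)<\infty$, condition (1.5) holds with $\beta=1$. Put $b_1=\min\{b_0,1/(4e\Lambda(\infty))\}$.

(1) Suppose that $|U|\le\varepsilon$ and $\|u(t)\|_{L^2(\Omega_t)}=O(e^{-\lambda t})$ with $\lambda>0$. Use Lemma 3.2 with $T=\infty$ and $b<\min\{\sqrt\lambda,b_1\}$. By (3.2), $J_u(t)\to0$, so (3.7) gives $b^2\le C\varepsilon/|M|$. Hence
$$\min\{\lambda,b_1^2\}\le C\varepsilon/|M|.$$
For small $\varepsilon$ the right side is less than $b_1^2$, and the upper bound follows.

(2) For the lower bound we remove the low frequencies by a periodic multiplier, as in sampling theory. Fix an even Schwartz function $\psi$ whose Fourier transform is real, equals $1$ on $[-\frac12,\frac12]$, and is supported in $[-1,1]$. Fix a smooth, real, even, $4$-periodic function $p$ with mean $1$ that vanishes on $[-1,1]$.

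Given $L\ge2$, choose $s$ with $l(s)=L$, and put
$$
g(x)=p(x/L)\,(\psi_L*f_s)(x),\qquad\psi_L(x)=L^{-1}\psi(x/L).
$$
Then $g$ is odd and vanishes on $[-L,L]$. Since $f_s$ is odd, (1.3) gives
$$\|g\|_\infty\le C\|\psi_L'\|_\infty\,m\le Cm/L^2.$$
The nonzero frequencies of $p(\cdot/L)$ have modulus at least $\pi/(2L)>3/(2L)$. Therefore $\hat g(\xi)=\hat f_s(\xi)$ for $|\xi|\le1/(2L)$.

Let $u=\bar u$ up to time $s$, and let $u(\cdot,s+t)$ be the restriction of $G_t*(f_s-g)$ to $\Omega_{s+t}$. This solves (1.1). By (1.2) and the bound on $g$, its boundary value satisfies $|U|\le C_1m/L^2$, with $C_1$ absolute. Plancherel's theorem gives
$$\|u(s+t)\|_{L^2(\Omega_{s+t})}\le e^{-t/(4L^2)}\|f_s-g\|_{L^2(\mathbb R)}.$$
For small $\varepsilon$ we may take $L^2=C_1m/\varepsilon$, and then $\lambda^*(\varepsilon,u_0)\ge\varepsilon/(4C_1m)$. $\Box$

**Proof of Theorem 1.1.** If $\Lambda(\infty)=\infty$, the right side of (1.4) tends to zero as $T\to\infty$. Thus 1 implies 2. Extending a null control by zero shows that 2 implies 3.

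Suppose $\Lambda(\infty)<\infty$. Then (1.5) holds, and $M(1)>0$ by Step 3. By linearity, the best rate for the constant initial state $1/\varepsilon$ under $|U|\le1$ is $\lambda^*(\varepsilon,1)$. It tends to zero with $\varepsilon$ by Theorem 1.3, so 3 fails. $\Box$

**Proof of Theorem 1.4.** Let $\Lambda(\infty)=\infty$ and $|\Phi|\le1$ for $|x|\ge l(t)$. By continuity, $\Phi$ is bounded on each strip $\mathbb R\times[s,s+S]$. Apply Lemma 2.2 on this strip and let $S\to\infty$. We obtain $|\Phi(x,s)|\le4$ for all $x$ and $s$.

Now (2.3) gives $|\Phi_x(x,s)|\le CS^{-1/2}$ for every $S>0$. Hence $\Phi_x=0$, and $\Phi$ is constant. If $\Lambda(\infty)<\infty$, Lemma 3.1 with $T=\infty$ provides a nonconstant solution bounded on $\{|x|\ge l(t)\}$. $\Box$

**Remark 3.1.** For $l(t)=1+kt$ and large $T$, the control in Theorem 1.2(a) may start at a time of order $\ln T$. The subsequent dyadic time intervals contribute comparable amounts to $\Lambda(T)$, and inequality (2.1) adds these contributions. We do not determine whether $(\ln T)^2N(T,u_0)$ has a limit.

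## 4 Appendix

**Proof of Lemma 1.1.** For $x\ge0$ let
$$
Z(x,t)=\int_0^1\big[G_t(x-y)-G_t(x+y)\big]\,|u_0(y)|\,dy .
$$
The bracket is the nonnegative Dirichlet heat kernel of the half-line. Comparison gives $|f_t|\le Z(\cdot,t)$ on $(0,\infty)$. The semigroup property then gives $|G_{t-s}*f_s|\le Z(\cdot,t)$ there.

By the mean value theorem, the bracket is at most $2y\sup_{|r|\le1}|G_t'(x+r)|$. Together with
$$|G_t'(x)|\le\frac C{t+x^2}\,e^{-x^2/(8t)},$$
this proves (1.2).

The half-line heat flow preserves the first moment, so $\int_0^\infty xZ\,dx=m$. This is the first bound in (1.3). If $u_0\ge0$, then $0\le f_t\le G_{t-s}*f_s$ on $(0,\infty)$. Thus $\int_0^\infty xf_t\,dx$ is nonnegative and nonincreasing, and $M(u_0)$ exists. The general case follows by linearity.

It remains to prove the second bound in (1.3). Let $0<s\le t$. For times $t'\in[s/2,s]$, compare $\pm\bar u$ with
$$2\|f_{s/2}\|_\infty\cos\big(x/l(s)\big)\,e^{-(t'-s/2)/l(s)^2},$$
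which is possible because $\cos1>\frac12$. Using (1.2) and the maximum principle, we find an absolute $C_0$ such that
$$
\|f_t\|_\infty\le\|f_s\|_\infty\le\frac{C_0m}s\,e^{-s/(2l(s)^2)}.\tag{4.1}
$$
If $f_t\ne0$, define $r>0$ by $\|f_t\|_\infty=C_0m/r^2$. Then (4.1) gives $t\le r^2$ and
$$\frac1{l(s)}\le\sqrt{\frac{2\ln(r^2/s)}s},\qquad0<s\le t.$$
Integrating, we obtain
$$\Lambda(t)\le r\int_0^1\sqrt{\frac{2\ln(1/\theta)}\theta}\,d\theta=Cr.$$
Hence $\|f_t\|_\infty\le Cm\Lambda(t)^{-2}$. $\Box$

## References

[1] P. Lissy, work on the optimal small-time cost of boundary controls for the heat equation, as reported in [4].

[2] J. Dardé, S. Ervedoza, On the cost of observability in small times for the one-dimensional heat equation, *Anal. PDE* 12 (2019).

[3] H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971).

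[4] O. Glass, On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation, arXiv:2609.08842. (Its introduction describes the optimality, due to [1], of the constant in [2].)

[5] I. I. Hirschman, A note on the heat equation, *Duke Math. J.* 19 (1952).

[6] M. Izadi, J. Abdollahi, S. Dubljevic, PDE backstepping control of one-dimensional heat equation with time-varying domain, *Automatica* 54 (2015).

[7] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[8] L. Li, Y. Tang, H. Gao, The stability and rapid exponential stabilization of heat equation in non-cylindrical domain, arXiv:1712.06319.

[9] J. Límaco, L. A. Medeiros, E. Zuazua, Existence, uniqueness and controllability for parabolic equations in non-cylindrical domains, *Mat. Contemp.* 23 (2002).

[10] A. E. Ingham, A note on Fourier transforms, *J. London Math. Soc.* 9 (1934).

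[11] S. B. de Menezes, J. Límaco, L. A. Medeiros, Remarks on null controllability for semilinear heat equation in moving domains, *Electron. J. Qual. Theory Differ. Equ.* 2003, No. 16.

[12] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).

[13] S. Mosconi, Liouville theorems for ancient caloric functions via optimal growth conditions, arXiv:1910.10787.

[14] K. D. Phung, G. Wang, X. Zhang, On the existence of time optimal controls for linear evolution equations, *Discrete Contin. Dyn. Syst. Ser. B* 8 (2007).

[15] E. Priola, J. Zabczyk, Null controllability with vanishing energy, *SIAM J. Control Optim.* 42 (2003).

[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[17] G. Wang, M. Wang, C. Zhang, Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\mathbb R^n$, arXiv:1711.04279.

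[18] J. Yan, K. Liu, Z.-J. Han, Operator learning for backstepping control of parabolic equations on time-varying domains, arXiv:2606.17766.
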